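# Total Variation Growth under Closed-Form Approximations of the TV Proximal Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal operator of total variation (TV) never increases the TV of its input. Chandler, Shoushtari, Wohlberg, and Kamilov attribute the same property to a closed-form approximation of this operator, but their analysis establishes it only for a smoothed TV. We ask what happens to TV itself. In the anisotropic case it cannot increase. In the isotropic case it increases on a smooth diagonal edge, and no other formula removes this defect: every sliding-window rule that approximates the proximal operator in the $\epsilon$-subdifferential sense, with any finite $\epsilon$, increases the TV of some image. We then prove that the increase cannot accumulate. Any number of applications of the closed-form operator, or of proximal gradient denoising steps that use it, multiplies isotropic TV by at most a constant depending only on the dimension.

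## 1 Introduction

A standard way to recover an image from measurements is to minimize $g(x)+\lambda h(x)$, where $g$ is a data-fidelity term and $h$ is total variation [2]. We consider periodic images on $\mathbb T=(\mathbb Z/N\mathbb Z)^d$, with $n=N^d$ pixels and discrete gradient
$$(Dx)_i=(x_{i+e_1}-x_i,\dots,x_{i+e_d}-x_i).$$
Anisotropic and isotropic TV are
$$h^{\rm a}(x)=\sum_{i\in\mathbb T}|(Dx)_i|_1,\qquad h(x)=\sum_{i\in\mathbb T}|(Dx)_i|,$$
where $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ is the $\ell_1$ norm. Proximal methods access the regularizer through
$$\mathsf{prox}_{\tau h}(z)=\arg\min_x\Big\{\tfrac12\|x-z\|_2^2+\tau h(x)\Big\}.$$
Comparing the minimizer with $x=z$ gives $h(\mathsf{prox}_{\tau h}(z))\le h(z)$.

Evaluating this operator usually requires an inner solver, such as the fast projected gradient (FPG) method [3]. Chandler et al. [1] analyze a closed-form substitute $S_\tau$. They prove that it is the proximal operator of a convex function, that it is a gradient step on a Huber-smoothed TV, and that it satisfies the TV optimality condition with an $\epsilon$-subdifferential. Their introduction and conclusion also assert that it decreases TV. None of their propositions gives this, since the smoothed function can fall while TV rises.

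We therefore ask whether a closed-form approximation can be TV diminishing and, if not, how much variation it can create. We make two contributions:

1. We show that in every dimension $d\ge2$ the isotropic $S_\tau$ can increase TV. More generally, no sliding-window rule can both diminish isotropic TV and satisfy the $\epsilon$-subdifferential guarantee of [1].
2. We show that the total increase over any number of steps is at most a factor $C_d$, independent of the image, its size, $\tau$, and the step size. The bound also holds for the limiting denoised image.

## 2 Related Work

The operator $S_\tau$ comes from work of Kamilov [4, 5]. In one dimension, Steidl et al. [6] identified translation-invariant Haar shrinkage with a stable explicit scheme for TV diffusion. The $\epsilon$-subdifferential condition in [1] is the type 2 approximation of Salzo and Villa [7].

Our question has a long history for conservation laws. Monotone conservative schemes are $\ell_1$ contractions and hence diminish anisotropic TV [8, 9]. Our Proposition 1 is an instance of this classical argument. Goodman and LeVeque [10] showed that the TV diminishing property is essentially incompatible with second-order accuracy in two dimensions, and Shu [11] developed schemes whose TV is only bounded. Propositions 3 and 4 follow that pattern, but concern a different functional and a different notion of accuracy.

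In the continuum, a translation-invariant $L^1$ contraction diminishes the variation in every direction. Averaging over directions shows that it diminishes isotropic TV. This argument is unavailable on a grid. Another continuum property that fails for discrete isotropic TV is discussed in [12].

Our upper bound uses three standard tools: truncated test functions as in Boccardo and Gallouët [13], Calderón–Zygmund theory [14], and Fourier estimates for powers of difference operators [15].

## 3 Total Variation of the Output

### 3.1 Method

Let $\alpha=1/(4d)$ and $\theta=4d\tau$. By [1, Proposition 2],
$$S_\tau(z)=z-\alpha D^{\mathsf T}P_\theta(Dz),\tag{1}$$
where $P_\theta$ projects each vector $(Dz)_i$ onto the Euclidean ball of radius $\theta$. The anisotropic operator $S^{\rm a}_\tau$ instead clips each component to $[-\theta,\theta]$.

For an image $y$ and $\gamma\in[0,1]$, we study the iteration
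$$x_0=y,\qquad z_k=x_k-\gamma(x_k-y),\qquad x_{k+1}=S_\tau(z_k).\tag{2}$$
For $\gamma=0$ it gives $x_k=S_\tau^k(y)$. For $\gamma>0$ and $\tau=\gamma\lambda$ it is the proximal gradient method for denoising. In that case it is a contraction, and its limit is the approximate TV reconstruction considered in [1].

The following class contains $S_\tau$ and its natural competitors.

**Definition 1.** A *sliding-window rule* of radius $r$ is a map
$$\mathcal F(z)_i=\Phi\big((z_{i+j})_{|j|_1\le r}\big),$$
where $\Phi$ is an arbitrary real function, the same for all pixels and grid sizes. It is *consistent* with $\mathsf{prox}_{\tau h}$ if, for each $N$, there is an $\epsilon_N<\infty$ such that
$$z-\mathcal F(z)\in\tau\,\partial_{\epsilon_N}h(\mathcal F(z))\quad\text{for all }z.\tag{3}$$
Here $\partial_\epsilon h(x)=\{e: h(v)\ge h(x)+e^{\mathsf T}(v-x)-\epsilon\ \text{for all }v\}$.

No continuity of $\Phi$ and no rate for $\epsilon_N$ are assumed. The operator $S_\tau$ is consistent by [1, Proposition 3(b)].

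### 3.2 Theoretical Analysis

All proofs are in the Appendix. We first record the anisotropic case for comparison.

**Proposition 1.** *For all $z$ and $\tau>0$, $h^{\rm a}(S^{\rm a}_\tau(z))\le h^{\rm a}(z)$.*

This also settles $d=1$, where the two forms of TV agree. In higher dimensions the isotropic operator fails on a smooth edge whose slope crosses the threshold.

**Proposition 2.** *Let $d\ge2$ and $N=4W$. Let $z_i=\theta\,\zeta_{i_1-i_2}$, where the increments $u_t=\zeta_{t+1}-\zeta_t$ satisfy*
$$u_t=\sin^4(\pi t/W)\ \ (0\le t\le W),\qquad u_t=0\ \ (W\le t\le 2W),\qquad u_{t+2W}=-u_t.$$
*For each $k\ge1$ and all sufficiently large $W$, we have $h(S_\tau^k(z))>h(z)$.*

One might try to repair this with a smoother shrinkage function, a wider stencil, or several inner iterations. The next result excludes all such repairs that retain (3).

**Proposition 3.** *Let $d\ge2$, and let $\mathcal F$ be any sliding-window rule consistent with $\mathsf{prox}_{\tau h}$. For every sufficiently large even $N$, there is an image $z$ with $h(\mathcal F(z))>h(z)$.*

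For example, any fixed positive number of FPG iterations started from zero is such a rule. Its output is $z-\tau D^{\mathsf T}p$ with $p=P_1(\beta Dz+b)$, where $\beta>0$ is fixed and $b$ is bounded independently of $z$. Hence $|(Dz)_i|-p_i\cdot(Dz)_i$ is bounded. The output stays within a bounded distance of $z$, so (3) follows.

Our last result is the guarantee that survives.

**Proposition 4.** *For every $d$ there is a constant $C_d$ such that the iterates (2) satisfy*
$$h(x_k)\le C_d\,h(y)$$
*for all $N$, $y$, $\tau>0$, $\gamma\in[0,1]$, and $k\ge0$. In particular, the bound holds for $S_\tau^k(y)$ and for the limiting denoised image.*

Descent of the Huber function gives only $h(x_k)\le h(y)+2dn\tau$, which deteriorates with the image size even when $h(y)$ is fixed. Treating (1) as a perturbed heat equation gives a factor of order $\log k$. The main work is to remove this logarithm. After tall spikes are clipped, the nonlinear part of (1) turns out to be of higher order wherever the image has little variation.

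## 4 Numerical Example

The following instance can be checked by hand. Take $d=2$, $\tau=1/8$, and $z_i=\zeta_{i_1-i_2}$ on a $34\times34$ grid. Let the increments $u_1,\dots,u_7$ be
$$1,\ 100,\ 1000,\ 5000,\ 15000,\ 30000,\ 40000.$$
Follow them by the same numbers in reverse order and three zeros, and set $u_{t+17}=-u_t$. The fluxes defined in (5) below satisfy $F_0=0$ and $F_8=F_7$, with these values:

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $F_t$ | 1.01000 | 1.09945 | 1.19115 | 1.29681 | 1.39590 | 1.49443 | 1.50711 |

After one step, $u'_0\approx0.12625$ and $u_1'\approx0.88493$. By (6), each of the four symmetric quarters of the profile gains at least
$$u_0'+\Big(\sqrt{u_0'^2+u_1'^2}-u_1'\Big)-\frac18\sum_{t=0}^{6}(F_{t+1}-F_t)^2\approx0.12625+0.00896-0.13342>0.0017.$$
Thus $h(S_\tau(z))-h(z)>34\cdot4\cdot0.0017>0.23$.

## 5 Conclusion

The closed-form operator diminishes anisotropic TV but not isotropic TV, and every consistent sliding-window rule shares this failure. The numbered propositions of [1] are unaffected. The assertion that isotropic TV decreases can be replaced by the uniform bound of Proposition 4.

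The increases in our examples are very small relative to $h(z)$, and we have not determined the best constant $C_d$. Proposition 4 does not cover momentum, or thresholds that change between iterations.

## 6 Appendix

Since $S_\tau(z)=\theta S_\alpha(z/\theta)$, we take $\theta=1$ in statements about (1) and write $S=S_\alpha$. Positive constants $c,C$ depend only on $d$ unless stated otherwise.

Propositions 2 and 3 use *diagonal images* $z_i=\zeta_{i_1-i_2}$. Put
$$u_t=\zeta_{t+1}-\zeta_t,\qquad v_t=(u_t,u_{t-1}).$$
On diagonal $t$ we have $Dz=(u_t,-u_{t-1},0,\dots,0)$, so $h(z)=N^{d-1}\sum_t|v_t|$.

Suppose $z'=z-D^{\mathsf T}p$, where $p$ depends only on $t$ and has first two components $(A_t,-B_t)$. With $\Delta$ the centered second difference,
$$\zeta'_t-\zeta_t=F_t-F_{t-1},\qquad u'-u=\Delta F,\qquad F_t=A_t+B_{t+1}.\tag{4}$$
For $z'=S(z)$, factoring out $\alpha$ gives
$$u'-u=\alpha\Delta F,\qquad F_t=\frac{u_t}{\max(1,|v_t|)}+\frac{u_t}{\max(1,|v_{t+1}|)}.\tag{5}$$

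For vectors $\nu_t=(\nu_t^1,\nu_t^2)$ with $|\nu_t|\le1$, set $\mu_t=\nu^1_t+\nu^2_{t+1}$. Then
$$\sum_t|v'_t|=\sum_t\mu_tu'_t+\sum_t\Gamma_t,\qquad \Gamma_t:=|v'_t|-\nu_t\cdot v'_t\ge0.\tag{6}$$
The sums may run over a period, or over an interval at whose ends $v'_t=0$. If $|\nu_t|=1$ and $v_t'\ne0$, then
$$\Gamma_t\ge\frac{(\nu_t^\perp\cdot v'_t)^2}{2|v'_t|}.\tag{7}$$

### Proof of Proposition 1

Clipping is nondecreasing and 1-Lipschitz. Therefore
$$S^{\rm a}_\tau(z)-S^{\rm a}_\tau(z')=(I-\alpha D^{\mathsf T}\Lambda D)(z-z')$$
for a diagonal matrix $\Lambda$ with entries in $[0,1]$. The matrix in parentheses is symmetric and nonnegative with unit row sums, so it is an $\ell_1$ contraction. Take for $z'$ each of the $d$ unit translates of $z$, and add the resulting inequalities. ∎

### Proof of Proposition 2

Constants here may depend on $k$. By antisymmetry, it suffices to treat $-W/2\le t\le3W/2$. Let $u^j,F^j$ be the increments and fluxes after $j\le k$ steps, and put
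$$\delta=u^k-u=\alpha\Delta\sum_{j<k}F^j.$$
Then $\delta$ is supported within distance $k$ of $[0,W]$, and $\sum_t\delta_t=0$.

Choose $\nu_t=v_t/|v_t|$, with $\nu_t=0$ if $v_t=0$. Let $n_t=1+\operatorname{dist}(t,\{0,W\})$. For $0<t<W$,
$$\mu_t=\chi(u_{t-1}/u_t)+\chi(u_{t+1}/u_t),\qquad \chi(s)=(1+s^2)^{-1/2}.$$
The two ratios are $1+O(n_t^{-1})$, and their sum is $2+O(n_t^{-2})$. Hence, within distance $k$ of $[0,W]$,
$$\mu_t=\sqrt2+O(n_t^{-2}).\tag{8}$$

The function $\sqrt2\sin^4(\pi t/W)$ crosses 1 at two points $t_1<t_2$, with slopes of order $1/W$. The flux in (5) is a Lipschitz function of three consecutive increments, so induction gives $u^j-u=O(1/W)$ everywhere. Thus, throughout the $k$ steps and except within a bounded distance of $t_1,t_2$, the projection is active exactly on $[t_1,t_2]$. Consequently there is an $\ell$, independent of $W$, such that the following hold at distance at least $\ell$ from both points.

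- Outside $[t_1,t_2]$, we have $F^j=2u^j$ and $u^j=(I+2\alpha\Delta)^ju$. Hence $u^j_t-u_t=O(n_t^2W^{-4})$.
- Inside $[t_1,t_2]$, we have $F^0=\mu$. By (8) and induction, $F^j=\sqrt2+O(W^{-2})$ and $u^j-u=O(W^{-2})$.

At the boundedly many remaining sites, $\delta_t=O(W^{-1})$ and $\mu_t-\sqrt2=O(W^{-2})$. Altogether,
$$\sum_t\mu_t\delta_t=\sum_t(\mu_t-\sqrt2)\delta_t=O(W^{-3}).$$

Now sum $\delta_t$ over $|t-t_1|\le\ell+2$. The sum telescopes to $\alpha$ times the change in slope of $\sum_jF^j$ across this interval. That slope is at least $c/W$ at the left end and is $O(W^{-2})$ at the right end. The sum is therefore at most $-c/W$, whereas $\delta_t=O(W^{-2})$ at the ends. So $|\delta_t-\delta_{t-1}|\ge c/W$ somewhere in the interval.

At that site $\nu_t=(1,1)/\sqrt2+O(1/W)$, and (7), applied with $u'=u^k$, gives $\Gamma_t\ge cW^{-2}$. By (6), the sum $\sum_t|v_t|$ increases by at least $cW^{-2}-O(W^{-3})$, which is positive for large $W$. ∎

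### Proof of Proposition 3

Rescale so that $\tau=1$, and assume $r\ge1$.

**Step 1: consequences of consistency.** Let $z'=\mathcal F(z)$ and $e=z-z'$. Since $h$ is a seminorm, (3) implies $e^{\mathsf T}v\le h(v)$ for all $v$, and $h(z')-e^{\mathsf T}z'\le\epsilon_N$. The first property gives $e=D^{\mathsf T}p$ with all $|p_i|\le1$. In particular $e$ is bounded, so the second gives
$$\sum_i\big(|(Dz)_i|-p_i\cdot(Dz)_i\big)\le\epsilon'_N$$
with $\epsilon_N'$ independent of $z$. If $z$ is constant, then $e$ is constant and has mean zero. Thus $\mathcal F$ fixes constant images.

If $z$ is diagonal, so is $e$. Averaging $p$ over the translations that preserve $i_1-i_2$, we obtain (4) with $|F_t|\le2$ and
$$\big|(A_t,B_t)-v_t/|v_t|\big|^2\le2\epsilon'_N/|v_t|\qquad\text{whenever }v_t\ne0.\tag{9}$$

**Step 2: the image.** Put $N_0=4r+4$ and fix $s=1+32\epsilon'_{N_0}$. For an integer $T>r$, define
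$$\phi_t=\frac{\pi(t-1)}{2T}\qquad(1\le t\le T+1),$$
extended by $0$ on the left and by $\pi/2$ on the right. For $M>0$, set
$$u_0=s,\qquad u_1=M,\qquad u_t=u_{t-1}\cot\phi_t\quad(2\le t\le T),$$
with $\zeta_0=0$ and all other increments zero. Restrict this profile to $[t_-,t_+]=[-r-1,\,T+r+2]$ and extend it evenly about both endpoints. Its period is $N=2T+4r+6$.

The profile has a lower plateau $[-2r-2,0]$ centered at $t_-$, and an upper plateau of the same length centered at $t_+$. Since $\mathcal F$ has radius $r$ and fixes constants,
$$\zeta'_t=\zeta_t\qquad\text{for }|t-t_\pm|\le1.\tag{10}$$

**Step 3: the lower plateau cannot stay flat.** The output on this plateau is unchanged if we reflect the profile at $r+1$ instead of at $t_+$. The new profile has period $N_0$. On that grid, (9) and the choice of $s$ give $A_0\ge3/4$ and $B_1\ge-1/4$. Hence $F_0\ge1/2$, and likewise $F_{-2r-3}\le-1/2$. By (4),
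$$\sum_{t=-2r-2}^{0}\zeta'_t\ge1.$$
Since $\zeta'_{t_-}=0$, some increment inside the plateau satisfies
$$|u'_t|\ge c_r:=\frac1{(2r+3)(r+1)}.\tag{11}$$
This holds for every $T$ and $M$. We now return to the grid of period $N$.

**Step 4: the rest of the image loses almost nothing.** On $[t_-,t_+]$, use (6) with $\nu_t=(\cos\phi_t,\sin\phi_t)$. We have $\nu_t\cdot v_t=|v_t|$ except at $t=1$, where the difference is $\sqrt{M^2+s^2}-M$. This tends to zero as $M\to\infty$.

Also, $\mu_t=1$ outside $[1,T]$, and $|\mu_{t+1}-\mu_t|\le\pi/T$. By (10), $\sum_t(u'_t-u_t)=0$. Summation by parts therefore gives
$$\sum_t\mu_t(u'_t-u_t)=\sum_t(\mu_t-1)(\Delta F)_t=-\sum_{t=0}^{T}(\mu_{t+1}-\mu_t)(F_{t+1}-F_t).$$
Fix $T$ and let $M\to\infty$. By (9), $F_t\to\mu_t$ for $1\le t\le T$. The interior terms of the last sum thus total at most $\pi^2/T+o(1)$, and each of the two end terms is at most $4\pi/T$. Hence
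$$\sum_{t=t_-}^{t_+}\big(|v'_t|-|v_t|\big)\ge\sum_{t=t_-}^{t_+}\Gamma_t-\frac{36}{T}-o(1).$$
The mirrored argument gives the same bound on the descending half.

By symmetry, we may assume that (11) occurs with $t_-\le t\le-1$. Then $\nu_{t+1}=(1,0)$ and $|v'_{t+1}|\le s+16$, so (7) gives $\Gamma_{t+1}\ge c_r^2/(2s+32)$. Adding the two halves,
$$\frac{h(z')-h(z)}{N^{d-1}}\ge\frac{c_r^2}{2s+32}-\frac{72}{T}-o(1).$$
The first term is independent of $T$ and $M$. For every sufficiently large $T$, the right side is positive once $M$ is large. ∎

### Proof of Proposition 4

For a scalar or vector field, write $\|v\|_1=\sum_{i\in\mathbb T}|v_i|$. Let $\psi(v)=|v|^2/2$ for $|v|\le1$ and $\psi(v)=|v|-1/2$ otherwise. Let $\widetilde h(z)=\sum_i\psi((Dz)_i)$, so that $\widetilde h\le h$. Define
$$H=I-\alpha D^{\mathsf T}D,\qquad J_j=P_1(Dz_j),\qquad R_j=Dz_j-J_j,\qquad f_j=-\alpha D^{\mathsf T}J_j.$$
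Pointwise, $|R_j|\le\psi(Dz_j)$ and $|J_j|^2\le2\psi(Dz_j)$. Moreover,
$$S(z_j)=z_j+f_j=Hz_j+\alpha D^{\mathsf T}R_j,\qquad h(z_j)\le\widetilde h(z_j)+\|J_j\|_1.\tag{12}$$

Since $|J_k|\le|Dz_k|$, we have $h(x_{k+1})\le Ch(z_k)$. It therefore suffices to bound $h(z_k)$. We may assume $k\ge1$ and $\gamma<1$, since otherwise $z_k=y$. Put $h_0=h(y)$. We verify the hypotheses of Lemma 1 below.

The function
$$\Theta(z)=(1-\gamma)\alpha\widetilde h(z)+\tfrac\gamma2\|z-y\|_2^2$$
is convex with 1-Lipschitz gradient, and $z_{j+1}=z_j-\nabla\Theta(z_j)$ with $z_0=y$. Each step lowers $\Theta$ by at least $\frac12\|z_{j+1}-z_j\|_2^2$. The step lengths are nonincreasing because $I-\nabla\Theta$ is nonexpansive. Thus
$$\widetilde h(z_j)\le h_0,\qquad\gamma\|z_j-y\|_2^2\le2h_0,\qquad(j+1)\|z_{j+1}-z_j\|_2^2\le2h_0.\tag{13}$$

By (12),
$$x_{j+1}-y=(1-\gamma)H(x_j-y)+\alpha D^{\mathsf T}(R_j-Dy).$$
Iterating this identity and using Lemma 2(a) gives
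$$\|z_j-y\|_1\le\|x_j-y\|_1\le Ch_0\sum_{l<j}\frac{(1-\gamma)^l}{\sqrt{l+1}}\le Ch_0\min(j,1/\gamma)^{1/2},\tag{14}$$
where $1/0=\infty$.

Take $K=\min(\lceil k/2\rceil,\lceil1/\gamma\rceil)$ and $k-K\le j\le k$. Then
$$j+1\ge K,\qquad\gamma\le2/K,\qquad\min(j+1,1/\gamma)\le3K.$$
Write $z_{j+1}=S(z_j)+g_j$ with $g_j=\gamma(y-x_{j+1})$. By (14),
$$\|z_j-y\|_1\le C\sqrt K\,h_0,\qquad\|g_j\|_1\le Ch_0/\sqrt K.$$

Finally, $K\|f_j\|_2^2\le Ch_0$. For $\gamma\le1/2$ this follows from (13) and the identity $(1-\gamma)f_j=z_{j+1}-z_j+\gamma(z_j-y)$. For $\gamma>1/2$ it follows from $K\le2$ and $\|J_j\|_2^2\le2h_0$.

Lemma 1, applied to $z_{k-K},\dots,z_k$, now gives $h(z_k)\le Ch_0$. ∎

**Lemma 1.** *Let $K\ge1$ and $L=\sqrt K$. Suppose that, for $0\le j\le K$, we have $z_{j+1}=S(z_j)+g_j$ and*
$$\widetilde h(z_j)+K\|f_j\|_2^2+L\|g_j\|_1+L^{-1}\|z_j-y\|_1+h(y)\le B.$$
*Then $h(z_K)\le CB$.*

*Proof.* By (12), it suffices to show $\|J_K\|_1\le CB$. Extend all fields periodically to $\mathbb Z^d$, and set
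$$q=\frac{2d}{2d-1},\qquad\kappa=\frac{q-1}4\in(0,\tfrac14],\qquad\delta_j=\frac{K-j}K.$$

**Step 1: local averages.** Let $\omega(i)$ be proportional to $e^{-|i|_1/L}$, with total mass one. For a pixel $o$, put
$$\langle v\rangle_o=\sum_{i\in\mathbb Z^d}\omega(i-o)|v_i|,\qquad\text{so that}\qquad\sum_{o\in\mathbb T}\langle v\rangle_o=\|v\|_1.$$
Let $\langle\cdot\rangle'_o$ be the same average with $qL$ in place of $L$. Write $\partial^s$ for a product of $s$ forward or backward differences. For $l\le2K$ and $s\le2$,
$$\langle\partial^sH^lv\rangle_o\le C(l+1)^{-s/2}\langle v\rangle_o,\tag{15}$$
$$\big\langle|\partial^sH^lv|^q\big\rangle_o^{1/q}\le CL^{1/2}(l+1)^{-s/2-1/4}\langle v\rangle'_o.\tag{16}$$
Both follow from Lemma 2(a), Minkowski's inequality, and $\omega(i+t)\le e^{|t|_1/L}\omega(i)$, since $1/L\le2/\sqrt{l+1}$. In (16) we also use $d(1-1/q)=1/2$.

Let $y_o$ denote the value of $y$ at $o$, regarded as a constant image. Since $\|y_{\cdot+i}-y\|_1\le|i|_1h(y)$,
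$$\sum_o\langle z_j-y_o\rangle_o\le CLB,$$
and the same holds for the primed average. By (12),
$$z_K-y_o=H^K(z_0-y_o)+\sum_{l<K}H^l\big(\alpha D^{\mathsf T}R_{K-1-l}+g_{K-1-l}\big).$$
Applying (16) gives
$$\sum_o\big\langle|z_K-y_o|^q\big\rangle_o^{1/q}\le CLB+CL^{1/2}B\sum_{l<K}\Big((l+1)^{-3/4}+L^{-1}(l+1)^{-1/4}\Big)\le CLB.$$

Define the following functions of $o$:
$$a_j=\langle\psi(Dz_j)\rangle_o+K\langle f_j^2\rangle_o+L\langle g_j\rangle_o+L^{-1}\langle z_j-y_o\rangle_o,$$
$$\varepsilon=a_K+L^{-1}\big\langle|z_K-y_o|^q\big\rangle_o^{1/q},$$
$$E_j=\varepsilon+a_j+a_{j+1}+\frac1{K-j}\sum_{t=j}^{K-1}a_t\qquad(j<K).$$
Each has sum over $o\in\mathbb T$ at most $CB$.

Let $U=\{i\in\mathbb Z^d:|i-o|_1\le L\}$. We will prove
$$\frac1{|U|}\sum_{i\in U}|(J_K)_i|\le C\Big(\varepsilon+a_0+\frac1K\sum_{j<K}\delta_j^{\kappa-1}E_j\Big).\tag{17}$$
Since $K^{-1}\sum_{j<K}\delta_j^{\kappa-1}\le1/\kappa$, summing (17) over $o$ proves the lemma.

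Fix $o$, drop it from the notation, and subtract the constant $y_o$ from every $z_j$. As $|J_K|\le1$, we may assume $\varepsilon<1$.

**Step 2: clipping.** Let $u_j$ be $z_j$ clipped to $[-L,L]$, and put $\pi_j=\langle u_j^2\rangle/K$. The set $\{|z_j|>L\}$ has weight at most $\pi_j$. We have
$$\pi_j\le a_j,\qquad\pi_K\le\varepsilon^q,\qquad\pi_j\le3\varepsilon^q+3\delta_jE_j\quad(j<K).\tag{18}$$
The first two bounds use $\min(s,1)^2\le\min(s,s^q)$ for $s\ge0$. The third follows by squaring
$$|u_j|\le|u_K|+\sum_{t=j}^{K-1}|f_t|+\min\Big(L,\sum_{t=j}^{K-1}|g_t|\Big),$$
with Cauchy–Schwarz for the middle term and $\min(L,s)^2\le Ls$ for the last.

**Step 3: the nonlinear part is of higher order.** Put $b_j=Du_j-J_j$. We claim that
$$\langle b_j\rangle\le Ca_j^{3/4}\pi_j^{1/4}.\tag{19}$$
Omit the index $j$. Clipping is nondecreasing and 1-Lipschitz, so pointwise $J\cdot Du\ge0$ and
$$|Du|^2\le Dz\cdot Du=\max(1,|Dz|)\,J\cdot Du\le(1+\psi(Dz))\,J\cdot Du.\tag{20}$$
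Sum by parts, using $D^{\mathsf T}J=-f/\alpha$ and $|D\omega|\le C\omega/L$. This gives
$$\langle J\cdot Du\rangle\le C\Big(\langle f^2\rangle^{1/2}+L^{-1}\langle|J|^2\rangle^{1/2}\Big)\langle u^2\rangle^{1/2}\le C\sqrt{a\pi}.$$

Call $i$ *exceptional* if $|z|>L$ at one of $i,i+e_1,\dots,i+e_d$. Exceptional pixels have total weight at most $C\pi$, and there $|b|\le1+|Du|$. At all other pixels $Du=Dz$, so $|b|=|R|\le J\cdot Du$. By (20) and Cauchy–Schwarz,
$$\langle b\rangle\le C\sqrt{a\pi}+C\pi+C(\pi+a)^{1/2}(a\pi)^{1/4}.$$
Since $\pi\le a$, this proves (19). Combining (18) and (19),
$$\langle b_K\rangle\le C\varepsilon^{1+\kappa},\qquad\langle b_j\rangle\le C(\varepsilon^\kappa+\delta_j^\kappa)E_j\quad(j<K).\tag{21}$$

**Step 4: a representation of $J_K$.** Put $w_j=u_{j+1}-u_j-f_j$. Since $f_j=-\alpha D^{\mathsf T}(Du_j-b_j)$,
$$u_{j+1}=Hu_j+\alpha D^{\mathsf T}b_j+w_j.\tag{22}$$
Where neither $z_j$ nor $z_{j+1}$ is clipped, $w_j=g_j$. Elsewhere $|w_j|\le2|f_j|+|g_j|$. Thus
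$$\langle w_j\rangle\le\langle g_j\rangle+2\langle f_j^2\rangle^{1/2}(\pi_j+\pi_{j+1})^{1/2}\le CE_j/L.\tag{23}$$

Choose $m=\lfloor\varepsilon K\rfloor$ and write
$$u_K=H^mu_K+\sum_{l<m}H^l(I-H)u_K,\qquad(I-H)u_K=\alpha D^{\mathsf T}b_K-f_K.$$
Expand $H^mu_K$ using (22), and apply $D$. With $G_l=\alpha DH^lD^{\mathsf T}$ and $Q_m=\sum_{l<m}G_l$, we obtain $J_K=Q_mb_K+Y$, where
$$Y=-b_K-\sum_{l<m}DH^lf_K+DH^{m+K}u_0+\sum_{j<K}\Big(G_{m+K-1-j}\,b_j+DH^{m+K-1-j}w_j\Big).$$

By (15) and (21), the first three terms have averages at most $C\varepsilon$, $C\sqrt m\,\langle f_K^2\rangle^{1/2}\le C\varepsilon$, and $Ca_0$, respectively. For the last sum, note that $m+K-j\ge K\max(\varepsilon,\delta_j)$. By (15), (21), and (23), its $j$th term has average at most
$$C\left(\frac{\varepsilon^\kappa+\delta_j^\kappa}{K\max(\varepsilon,\delta_j)}+\frac1{K\sqrt{\delta_j}}\right)E_j\le\frac CK\,\delta_j^{\kappa-1}E_j.$$
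Hence $\langle Y\rangle$ is bounded by the right side of (17). So is the mean of $|Y|$ on $U$, which is at most $C\langle Y\rangle$.

**Step 5: the singular integral.** Since $|J_K|\le1$, we have $|J_K|\le\min(1,|Q_mb_K|)+|Y|$. Split $b_K=b'+b''$, where $b'$ is the restriction of $b_K$ to $|i-o|_1\le2L$.

On $U$, the field $Q_mb''$ involves only kernel entries with $|t|_1>L$. By Lemma 2(a),
$$\sum_{|t|_1>L}|Q_m(t)|\,e^{|t|_1/L}\le\sum_{l<m}\frac C{L\sqrt{l+1}}\le C.$$
So the mean of $|Q_mb''|$ on $U$ is at most $C\langle b_K\rangle\le C\varepsilon$.

For the near part, (21) gives $\sum_{i\in\mathbb Z^d}|b'_i|\le C|U|\varepsilon^{1+\kappa}$. By Lemma 2(b), the mean of $\min(1,|Q_mb'|)$ on $U$ is at most
$$\int_0^1\min\big(1,C\varepsilon^{1+\kappa}/\sigma\big)\,d\sigma\le C\varepsilon\int_0^1\sigma^{-1/(1+\kappa)}\,d\sigma\le C\varepsilon.$$
This proves (17). ∎

**Lemma 2.** *The following bounds hold on $\mathbb Z^d$.*

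*(a) For $l\ge0$ and $0\le s\le3$, the convolution kernel of $\partial^sH^l$ satisfies*
$$|\partial^sH^l(i)|\le C(l+1)^{-(d+s)/2}\,e^{-3|i|_1/\sqrt{l+1}}.$$

*(b) For $m\ge0$, $\sigma>0$, and every finitely supported vector field $b$,*
$$\#\{i:|(Q_mb)_i|>\sigma\}\le\frac C\sigma\sum_i|b_i|.$$

*Proof.* (a) The symbol of $H$ is $\widehat H(\xi)=d^{-1}\sum_{j=1}^d\cos^2(\xi_j/2)$. Since $|\cos(a+\mathrm ib)|^2=\cos^2a+\sinh^2b$,
$$|\widehat H(\xi+\mathrm i\eta)|\le e^{-c|\xi|^2+C|\eta|^2}\qquad\text{for }\xi\in[-\pi,\pi]^d,\ \eta\in[-3,3]^d.$$
Each difference contributes a factor of modulus at most $C(|\xi|+|\eta|)$. In the Fourier inversion formula, shift the contour by $\eta_j=3\operatorname{sgn}(i_j)/\sqrt{l+1}$. The shift produces the exponential factor, and integration in $\xi$ produces the power of $l+1$.

(b) We use the Calderón–Zygmund theorem in the following form [14, Chapter III]. Suppose a convolution operator on $\mathbb Z^d$ has $\ell_2$ operator norm at most $A$, and its kernel $Q$ satisfies
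$$\sup_{t\ne0}\sum_{|i|_1>2|t|_1}|Q(i-t)-Q(i)|\le A.$$
Then it satisfies the inequality in (b), with a constant depending only on $A$ and $d$.

The symbol of $Q_m$ has norm $1-\widehat H(\xi)^m\le1$. Part (a), with $s=3$ and with $s=2$, gives
$$\sum_{|i|_1>2|t|_1}|G_l(i-t)-G_l(i)|\le C\min\left(\frac{|t|_1}{(l+1)^{3/2}},\ \frac1{|t|_1(l+1)^{1/2}}\right).$$
Splitting at $l=|t|_1^2$ shows that the sum over $l$ is at most $C$. The theorem therefore applies to each matrix entry of $Q_m$, uniformly in $m$. ∎
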